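\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}
\newtheorem{algo}{Algorithm}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\grad}{\operatorname{grad}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\X}{\mathcal{X}}

\title{A one-sum proof of the convergence rate of Riemannian conditional gradient methods for composite problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the $\mathcal{O}(1/k)$ bounds of Chen and Fukuda for the Riemannian generalized conditional gradient method with adaptive or diminishing step sizes. One telescoping sum yields an inequality that contains both the bound on the objective error and the bound on the Frank--Wolfe gap, with no loss in the constants. It requires no induction and no estimate of sums of step sizes. We also make explicit a bound on the search directions that the original proof uses, and show by an example that the theorem is false without it.
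\end{abstract}

\section{Introduction}

The conditional gradient (CG) method of Frank and Wolfe~\cite{FW} minimizes a smooth convex function over a compact convex set by moving toward a minimizer of its linearization. The decrease predicted by that linearization, called the Frank--Wolfe gap, is a computable upper bound on the objective error and serves as the usual stopping test.

Both the objective error and the smallest gap are $\mathcal{O}(1/k)$ after $k$ iterations~\cite{Clarkson,Jaggi,FG,LZ}; see also the survey~\cite{survey}. The same holds for composite objectives $F=f+g$ with $g$ convex and possibly nonsmooth~\cite{Beck,Nesterov}, and recent work gives faster rates under growth conditions~\cite{WPP,Zhao}. The proofs of the gap bound that we know have two stages: they establish a rate for the objective error, and then feed it into a second argument for the gaps.

On Riemannian manifolds, the CG method was analyzed by Weber and Sra~\cite{WS}. Chen and Fukuda~\cite{CF} extended it to composite objectives and general retractions. Let $\Delta_k$ and $G_k$ be the objective error and the gap at iteration $k$, let $L$ be the smoothness constant of $f$, and let $\Omega$ bound the lengths of the search directions. Their main theorem~\cite[Theorem~4.4 and its proof]{CF} gives, for the adaptive and the diminishing step sizes,
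\begin{equation}\label{eq:CF}
\Delta_k\le\frac{2L\Omega^2}{k}\quad(k\ge1),
\qquad
\min_{\lfloor k/2\rfloor+2\le\ell\le k}G_\ell\le\frac{8L\Omega^2}{k-2}\quad(k\ge3).
\end{equation}
They derive a one-step recursion and then cite a lemma of Beck~\cite[Lemma~13.13]{Beck}, which contains both stages.

In this paper, we obtain both parts of~\eqref{eq:CF} as special cases of
\begin{equation}\label{eq:main}
(n+1)\Delta_n+\sum_{\ell=m}^{n-1}G_\ell\le\frac{2n}{m}\,L\Omega^2
\qquad(1\le m\le n).
\end{equation}
This inequality comes from telescoping the quantity $(\ell+1)\min\{\ell,m\}\Delta_\ell$. Without the truncation at $m$, this is the standard potential for the objective error~\cite{FG,Nesterov,BG}. Our contribution is the truncation, which makes the same sum bound the gaps as well.

One hypothesis needs care. The proof in~\cite{CF} bounds the length of the search direction by $\Omega$ and, for the adaptive step size, by the distance between its endpoints. These bounds hold for the exponential map, but for a general retraction they do not follow from the printed assumptions. We state the required bound as Assumption~\ref{as:omega} and show that it cannot be omitted.

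Section~\ref{sec:pre} fixes the notation, and Section~\ref{sec:alg} describes the method. Section~\ref{sec:conv} contains the whole proof and compares it with earlier ones. Section~\ref{sec:ex}, which the proof does not use, discusses Assumption~\ref{as:omega}. We close in Section~\ref{sec:end}.

\section{Preliminaries}\label{sec:pre}

Let $\M$ be a connected Riemannian manifold, with inner product $\langle\cdot,\cdot\rangle_x$ and norm $\|\cdot\|_x$ on $T_x\M$, and with distance $\dist$. A retraction is a smooth map $R\colon T\M\to\M$ whose restrictions $R_x$ to $T_x\M$ satisfy $R_x(0)=x$ and $\mathrm{D}R_x(0)=\mathrm{id}$.

We work on a set $\X\subseteq\M$ on which the inverse retraction $R_x^{-1}(y)$ is well defined and continuous in $(x,y)$. For $x,y\in\X$ and $\lambda\in[0,1]$, we write
\[
\gamma_{x,y}(\lambda):=R_x\big(\lambda R_x^{-1}(y)\big).
\]
As in~\cite{CF}, a well-defined inverse is understood to satisfy $R_x^{-1}(\gamma_{x,y}(\lambda))=\lambda R_x^{-1}(y)$.

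\begin{definition}
The set $\X$ is \emph{$R$-convex} if it contains $\gamma_{x,y}(\lambda)$ for all $x,y\in\X$ and $\lambda\in[0,1]$. A function $h$ is \emph{$R$-convex} on such a set if, for all such $x,y,\lambda$,
\begin{equation}\label{eq:convex}
h(\gamma_{x,y}(\lambda))-h(x)\le\lambda\big(h(y)-h(x)\big).
\end{equation}
\end{definition}

\begin{definition}
Given $L>0$, a differentiable function $h$ is \emph{$L$-smooth} on $\X$ if, for all $x,y\in\X$,
\begin{equation}\label{eq:smooth}
h(y)-h(x)\le\langle\grad h(x),R_x^{-1}(y)\rangle_x+\frac L2\|R_x^{-1}(y)\|_x^2 .
\end{equation}
\end{definition}

\section{Riemannian generalized conditional gradient method}\label{sec:alg}

The problem is to minimize $F:=f+g$ over $\X$, in the following setting.

\begin{assumption}\label{as:basic}
The set $\X$ is nonempty, compact and $R$-convex. The function $f\colon\M\to\mathbb{R}$ is continuously differentiable and $L$-smooth on $\X$. The function $g\colon\X\to\mathbb{R}$ is lower semicontinuous and $R$-convex.
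\end{assumption}

By compactness and lower semicontinuity, $F$ has a minimizer $x^*$ in $\X$, and the subproblem below has a solution.

\begin{algo}[\cite{CF}]\label{alg}
Take $x^0\in\X$, and repeat the following steps for $k=0,1,\dots$.
\begin{description}
\item[Step 1.] Find a minimizer $p(x^k)$ in
\begin{equation}\label{eq:theta}
\theta(x^k):=\min_{u\in\X}\Big\{\langle\grad f(x^k),R_{x^k}^{-1}(u)\rangle_{x^k}+g(u)-g(x^k)\Big\},
\end{equation}
and put $d^k:=R_{x^k}^{-1}(p(x^k))$.
\item[Step 2.] Select $\lambda_k\in[0,1]$, and put $x^{k+1}:=R_{x^k}(\lambda_kd^k)\in\X$.
\end{description}
\end{algo}

A stopping test would only truncate the sequence, so we leave it out. The step sizes and the bounds refer to upper estimates of the lengths of the directions.

\begin{assumption}\label{as:omega}
The numbers $\delta_k$ and $\Omega>0$ satisfy $\|d^k\|_{x^k}\le\delta_k\le\Omega$ for all $k$.
\end{assumption}

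This excludes no problem and no retraction, since one may always take $\delta_k=\|d^k\|_{x^k}$ and $\Omega\ge\max_{x,y\in\X}\|R_x^{-1}(y)\|_x$. We consider two rules in Step~2.

\medskip
\noindent\textbf{Adaptive step size:} $\lambda_k$ minimizes
\[
q_k(\lambda):=\lambda\theta(x^k)+\frac L2\lambda^2\delta_k^2
\]
over $[0,1]$. For $\delta_k>0$, this means $\lambda_k=\min\{1,-\theta(x^k)/(L\delta_k^2)\}$.

\medskip
\noindent\textbf{Diminishing step size:} $\lambda_k=2/(k+2)$.

\section{Convergence analysis}\label{sec:conv}

Assumptions~\ref{as:basic} and~\ref{as:omega} are in force throughout this section, and we write
\[
\Delta_k:=F(x^k)-F(x^*)\ge0,\qquad G_k:=-\theta(x^k),\qquad C:=L\Omega^2 .
\]
We begin with the two standard one-step estimates of CG methods (compare~\cite{Jaggi,Beck,WS,CF}).

\begin{lemma}\label{lem}
Let $f$ be $R$-convex. With either step size, for every $\ell\ge0$,
\begin{equation}\label{eq:step}
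\Delta_\ell\le G_\ell
\qquad\text{and}\qquad
\Delta_{\ell+1}\le\Delta_\ell-\frac{2G_\ell}{\ell+2}+\frac{2C}{(\ell+2)^2}.
\end{equation}
\end{lemma}

\begin{proof}
Dividing~\eqref{eq:convex} by $\lambda$ and letting $\lambda\downarrow0$ gives $\langle\grad f(x),R_x^{-1}(y)\rangle_x\le f(y)-f(x)$. Hence the choice $u=x^*$ in~\eqref{eq:theta} shows that $\theta(x^\ell)\le-\Delta_\ell$.

Adding~\eqref{eq:smooth} for $f$ and~\eqref{eq:convex} for $g$, and using $\|d^\ell\|_{x^\ell}\le\delta_\ell$, we get
\begin{equation}\label{eq:descent}
F\big(R_{x^\ell}(\lambda d^\ell)\big)-F(x^\ell)\le q_\ell(\lambda)\qquad(0\le\lambda\le1).
\end{equation}
Thus $\Delta_{\ell+1}-\Delta_\ell\le q_\ell(\lambda_\ell)\le q_\ell\big(\tfrac{2}{\ell+2}\big)$ under both rules, and $L\delta_\ell^2\le C$ finishes the proof.
\end{proof}

\subsection{Analysis with the adaptive and the diminishing step sizes}

Multiplying the recursion in~\eqref{eq:step} by $\ell+2$ leaves two copies of $G_\ell$, and each may be replaced by $\Delta_\ell$. Before time $m$ we replace both. From time $m$ on, we replace one and keep the other.

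\begin{theorem}\label{thm}
Suppose that Assumptions~\ref{as:basic} and~\ref{as:omega} hold and that $f$ is $R$-convex. Then Algorithm~\ref{alg}, with the adaptive or the diminishing step size, satisfies~\eqref{eq:main} for all integers $1\le m\le n$. In particular,
\[
F(x^k)-F(x^*)\le\frac{2L\Omega^2}{k+1}\quad(k\ge1),
\qquad
\min_{\lfloor k/2\rfloor+2\le\ell\le k}-\theta(x^\ell)\le\frac{8L\Omega^2}{k-2}\quad(k\ge3).
\]
\end{theorem}

\begin{proof}
Let $w_\ell:=(\ell+1)\min\{\ell,m\}$. Multiply the recursion in~\eqref{eq:step} by $w_{\ell+1}$. Since $w_{\ell+1}\le(\ell+2)^2$ and $\Delta_\ell\le G_\ell$,
\[
w_{\ell+1}\Delta_{\ell+1}-2C
\le\min\{\ell+1,m\}\big((\ell+2)\Delta_\ell-2G_\ell\big)
\le
\begin{cases}
w_\ell\Delta_\ell,&\ell<m,\\
w_\ell\Delta_\ell-mG_\ell,&\ell\ge m.
\end{cases}
\]
Sum over $\ell=0,\dots,n-1$ and divide by $m$. As $w_0=0$ and $w_n=m(n+1)$, this is~\eqref{eq:main}.

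The case $m=n=k$ is the first bound. For the second, take $n=k+1$ and $m=\lfloor k/2\rfloor+2\ge n/2$. Then $G_m+\dots+G_k\le4C$, and this sum has at least $(k-2)/2$ terms.
\end{proof}

\begin{remark}
For completeness, we recall how~\eqref{eq:descent}, which needs no convexity of $f$, gives the other complexity result of~\cite{CF}, following the argument of Theorem~4.7 there. The Armijo rule starts from $\lambda=1$ and shrinks $\lambda$ by factors in $[\omega_1,\omega_2]\subset(0,1)$ until $F$ decreases by at least $\zeta\lambda G_k$, where $\zeta\in(0,1)$. By~\eqref{eq:descent}, every trial $\lambda\le2(1-\zeta)G_k/C$ is accepted. So $\lambda_k\ge\min\{1,\sigma G_k\}$ with $\sigma:=2\omega_1(1-\zeta)/C$, and at most $\Delta_0/(\zeta\epsilon\min\{1,\sigma\epsilon\})=\mathcal{O}(1/\epsilon^2)$ iterations have $G_k>\epsilon$.
\end{remark}

\subsection{Comparison with earlier proofs}

The earlier proofs also start from~\eqref{eq:step}, so the difference lies in what comes next. The usual route~\cite{FG,Beck,survey} first proves $\Delta_m=\mathcal{O}(1/m)$, by induction or by a weighted sum. It then sums the recursion again, without weights, to reach an estimate of the form
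\[
\min_{m\le\ell\le k}G_\ell\le
\frac{\Delta_m+\frac C2\sum_{\ell=m}^k\beta_\ell^2}{\sum_{\ell=m}^k\beta_\ell},
\qquad\beta_\ell:=\frac{2}{\ell+2}.
\]
One still has to insert the first bound, estimate $\sum\beta_\ell$ from below and $\sum\beta_\ell^2$ from above, and simplify the quotient. Jaggi~\cite{Jaggi} arranges this second stage as a proof by contradiction. Lan and Zhou~\cite{LZ} use quadratic weights in the second stage, which leaves a sum of objective errors to be bounded by the first. Zhao~\cite[Lemma~3.1]{Zhao} bounds an unweighted sum of gaps by telescoping a power of $\Delta_\ell$, and then inserts the rate for $\Delta_\ell$. That lemma needs a monotone recursion, which the diminishing step size does not provide.

In the proof of Theorem~\ref{thm}, the terms with $\ell<m$ are the classical computation for the objective error, and the second line of the case distinction replaces the whole second stage. Every retained gap has the same coefficient $m$, and every step has the same error $2C$, so it only remains to count terms. The proof bounds the mean of the gaps in the window along with their minimum. That the mean is $\mathcal{O}(1/k)$ was already noted in~\cite{survey}. We do not claim the best constant: the longer computation in~\cite[Bound~3.1]{FG} gives $4.5C/k$ for the smallest gap in the classical Euclidean setting.

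\section{The bound on the search directions}\label{sec:ex}

In~\cite{CF}, the adaptive rule and Assumption~4 are printed with
\begin{equation}\label{eq:printed}
\delta_k=\dist(p(x^k),x^k),
\qquad
\Omega\ge\max\Big\{\sup_{i,j}\|R_{x^i}^{-1}(x^j)\|_{x^i},\ \diam(\X)\Big\}.
\end{equation}
The proof of Lemma~4.1 there then uses $\|d^k\|_{x^k}\le\Omega$, and the adaptive case of Theorem~4.4 uses~\eqref{eq:descent} with this $\delta_k$. Assumption~\ref{as:omega} supplies these two steps. Theorem~\ref{thm} covers the printed statement as follows.

\begin{itemize}
\item[(1)] Suppose that $\|R_x^{-1}(y)\|_x\le\dist(x,y)$ on $\X$, as for the exponential map along minimizing geodesics. Then~\eqref{eq:printed} implies Assumption~\ref{as:omega}, and we obtain~\eqref{eq:CF} with no change.
\item[(2)] More generally, suppose that $\|R_x^{-1}(y)\|_x\le\kappa\dist(x,y)$ on $\X$, with $\kappa\ge1$. Such a $\kappa$ exists whenever $R^{-1}$ is smooth near $\X\times\X$, since it vanishes on the diagonal and $\X$ is compact. Theorem~\ref{thm}, applied with $\kappa\delta_k$ and $\kappa\Omega$, gives~\eqref{eq:CF} for the choices~\eqref{eq:printed}, provided that $\kappa^2L$ is used as the smoothness constant.
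\item[(3)] The diminishing rule does not involve $\delta_k$. For any retraction, \eqref{eq:CF} then holds as soon as $\Omega\ge\sup_k\|d^k\|_{x^k}$.
\end{itemize}

The next result shows that some such proviso is necessary.

\begin{proposition}
There is a problem satisfying Assumption~\ref{as:basic}, with $f$ being $R$-convex, for which the choices~\eqref{eq:printed} fail in the following ways:
\begin{itemize}
\item[(a)] with the adaptive step size and a suitable $x^0$, the error $\Delta_k$ is a positive constant;
\item[(b)] with the diminishing step size and suitable $x^0$ and $\Omega$, the second bound in~\eqref{eq:CF} is false.
\end{itemize}
\end{proposition}

\begin{proof}
Let $K=300$ and $\tau=K^{-2}$. Take $\M=\mathbb{R}$, $\X=[-1,1]$, $R_x(d)=x+d$, and
\[
\|d\|_x^2=\frac{d^2}{\sqrt{\tau^2+x^2}},\qquad
g(x)=\frac{x^2}{2},\qquad
f(x)=\int_0^x\frac{t\,dt}{\mu(t)},\quad\text{where }\mu(t):=\max\{\tau,|t|\}.
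\]
Here $R$-convexity is ordinary convexity, $x^*=0$, and $\diam(\X)\le\int_{-1}^1|t|^{-1/2}dt=4$. The Huber function $f$ is a concave function of $x^2$, which gives its well-known quadratic majorant
\[
f(y)-f(x)\le\frac{y^2-x^2}{2\mu(x)}=f'(x)(y-x)+\frac{(y-x)^2}{2\mu(x)}.
\]
Since $\langle\grad f(x),d\rangle_x=f'(x)d$ and $\sqrt{\tau^2+x^2}\le2\mu(x)$, the function $f$ is $L$-smooth on all of $\M$ with $L=2$. Solving~\eqref{eq:theta} gives $p(x)=-f'(x)$ and $-\theta(x)=(x+f'(x))^2/2$. In particular, $p(x)=-\operatorname{sign}x$ and $-\theta(x)\ge1/2$ whenever $|x|\ge\tau$.

(a) The adaptive step size $\lambda(r)$ at a point $r\in[\tau,1]$ is continuous in $r$ and lies in $[1/64,1]$. Hence $\lambda(r)(1+r)-2r$ is positive at $\tau$ and nonpositive at $1$, so it has a zero $r$. Starting from $x^0=r$, we get $x^1=-r$. By symmetry, $x^k=(-1)^kr$ and $\Delta_k=F(r)>0$ for all $k$.

(b) Put $c_k:=(2K^2-k)/(k+2)$ and, for $k\ge1$, $r_k:=\frac12\big(\frac1k+\frac1{k+1}\big)$. Substitution in $x^{k+1}=(kx^k+2p(x^k))/(k+2)$ shows that
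\[
x^{k+1}=-c_kx^k\quad\text{if }|x^k|\le\tau,
\qquad
|x^{k+1}|=r_{k+1}\quad\text{if }|x^k|=r_k\ge\tau .
\]
Choose $x^0=r_K/(c_0\cdots c_{K-1})$. As $c_k\ge K$ for $k<K$, we have $|x^k|\le r_K/K\le\tau$ for $k<K$, and then $|x^k|=r_k\ge\tau$ for $K\le k\le2K$. Therefore $G_k\ge1/2$ for $K\le k\le2K$.

Since $x^kp(x^k)\le0$, we also have $|x^{k+1}|\le\max\{|x^k|,\lambda_k\}$. Applying this from $k=K$ on shows that all iterates lie in $[-2/K,2/K]$. Thus $\|x^j-x^i\|_{x^i}\le\tau^{-1/2}\cdot4/K=4$, and $\Omega=4$ satisfies~\eqref{eq:printed}. At $k=2K$, however, the bound in~\eqref{eq:CF} equals $256/598<1/2$.
\end{proof}

\section{Conclusion and future works}\label{sec:end}

Truncating the classical weights turns the usual proof of the objective rate into a proof of the gap rate as well. This gives the main theorem of~\cite{CF} from a single sum, once the bound on the search directions is stated. The sum uses only the scalar relations~\eqref{eq:step} and $\Delta_\ell\ge0$, so it also proves the lemma of Beck in the form quoted in~\cite[Lemma~4.3]{CF}. It would be interesting to know whether truncated weights also shorten the proofs of the faster rates in~\cite{WPP}.

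\begin{thebibliography}{99}

\bibitem{FW} M.~Frank and P.~Wolfe. An algorithm for quadratic programming. \emph{Naval Res. Logist. Quart.} 3:95--110, 1956.

\bibitem{Clarkson} K.~L. Clarkson. Coresets, sparse greedy approximation, and the Frank--Wolfe algorithm. \emph{ACM Trans. Algorithms} 6(4), Article 63, 2010.

\bibitem{Jaggi} M.~Jaggi. Revisiting Frank--Wolfe: projection-free sparse convex optimization. In \emph{Proc. ICML}, 427--435, 2013.

\bibitem{FG} R.~M. Freund and P.~Grigas. New analysis and results for the Frank--Wolfe method. \emph{Math. Program.} 155:199--230, 2016. Numbering as in arXiv:1307.0873.

\bibitem{LZ} G.~Lan and Y.~Zhou. Conditional gradient sliding for convex optimization. \emph{SIAM J. Optim.} 26(2):1379--1409, 2016.

\bibitem{survey} G.~Braun, A.~Carderera, C.~W. Combettes, H.~Hassani, A.~Karbasi, A.~Mokhtari and S.~Pokutta. Conditional gradient methods. arXiv:2211.14103, 2022.

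\bibitem{Beck} A.~Beck. \emph{First-Order Methods in Optimization}. SIAM, 2017.

\bibitem{Nesterov} Y.~Nesterov. Complexity bounds for primal-dual methods minimizing the model of objective function. \emph{Math. Program.} 171:311--330, 2018.

\bibitem{WPP} E.~Wirth, J.~Pe\~na and S.~Pokutta. Accelerated affine-invariant convergence rates of the Frank--Wolfe algorithm with open-loop step-sizes. arXiv:2310.04096, 2023.

\bibitem{Zhao} R.~Zhao. On the convergence rate of the duality gap in the generalized Frank--Wolfe method under the weak growth condition. arXiv:2608.23767, 2026.

\bibitem{WS} M.~Weber and S.~Sra. Riemannian optimization via Frank--Wolfe methods. \emph{Math. Program.} 199:525--556, 2023.

\bibitem{CF} K.~Chen and E.~H. Fukuda. Riemannian conditional gradient methods for composite optimization problems. arXiv:2412.19427, 2024.

\bibitem{BG} N.~Bansal and A.~Gupta. Potential-function proofs for first-order methods. arXiv:1712.04581, 2017.

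\end{thebibliography}

\end{document}
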